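# GOOD AND BAD STARTING POINTS FOR A SMOOTHING HOMOTOPY METHOD ON GAUSSIAN COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing homotopy of Fan, Xu and Gao may be started outside the nonnegative orthant. We ask whether such starting points are as good as interior ones. We study $F(x)=x-Ax-e$ as $n\to\infty$, where $A$ has independent $N(0,\sigma^2/n)$ entries and $0<\sigma<\sqrt2$. The starting points are deterministic, with bounded entries and a limiting empirical distribution. Apart from a borderline case, we determine exactly when the homotopy path is well conditioned with high probability. For $\sigma\le1$ it always is. For $\sigma>1$ it is well conditioned from interior points, but its Jacobian becomes nearly rank deficient when it starts in an explicit union of balls centred on the negative diagonal. Far from the origin this region is asymptotically a circular cone, whose angle we compute. In the well conditioned case, the number of Newton steps for a given root mean square accuracy does not depend on $n$.

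## 1. INTRODUCTION

For a mapping $F:R^n\to R^n$, the complementarity problem asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.\tag{1}$$

Fan, Xu and Gao [8] solve (1) by following the zeros of

$$H(x,\mu)=\frac{1-\mu}{2}\Big(x+F(x)-\sqrt{(x-F(x))^2+4\mu^2}\Big)+\mu(x-a)\tag{2}$$

from $(a,1)$ to $\mu=0$. Here and below, scalar functions act componentwise. Equation (2) uses the Chen-Harker-Kanzow-Smale smoothing function, and a homotopy of the same kind appears in [2]. We write $\Gamma$ for the connected component of $(a,1)$ in the zero set of $H$ in $R^n\times(0,1]$. For smooth $F$ and almost all $a$ it is a smooth curve [8].

Unlike the method of [16], this one does not require $a>0$. In the four tests of [8], which have $n\le5$, interior and exterior starting points needed similar numbers of iterations. Are they also equally good on large nonmonotone problems?

We answer this question, in terms of the conditioning of the path, for the standard random model

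$$F(x)=x-Ax-e,\qquad e=(1,\dots,1)^T.\tag{3}$$

**Assumption 1.** The entries of $A$ are independent $N(0,\sigma^2/n)$ variables, with $0<\sigma<\sqrt2$ fixed. The starting points $a\in R^n$ are deterministic with uniformly bounded entries. Their empirical distributions converge, as $n\to\infty$, to the law of a random variable $\alpha$.

This assumption holds throughout. *With high probability* (w.h.p.) means with probability tending to one, and constants never depend on $n$.

W.h.p., (3) is monotone if $\sigma<1/\sqrt2$ and is not monotone if $\sigma>1/\sqrt2$. In the monotone range its solution is studied in [7, 10]. Calculations in statistical physics [4, 13] place a phase transition of the problem itself at $\sigma=\sqrt2$. For $\sigma>1$, the matrix $I-A$ has a negative real eigenvalue w.h.p. [12], so it is not a $P_0$-matrix. The complexity bounds for $P$- and $P_*$-matrices, such as [5, 11], then do not apply. A smoothed analysis of a different homotopy is given in [1]. To our knowledge, the effect of the starting point on the conditioning of (2) has not been studied.

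Put

$$\psi_\mu(u)=\tfrac12\big(u+\sqrt{u^2+4\mu^2}\big),\qquad p_\mu(y)=(1-\mu)\psi_\mu(1+y),\qquad f_\mu(y)=\mu a+p_\mu(y),$$

with the convention $\psi_0'(0)=0$. For the mapping (3),

$$H(x,\mu)=x-f_\mu(Ax),\qquad H_x=I-DA,\qquad D=\mathrm{diag}\big(p_\mu'(Ax)\big).\tag{4}$$

Let $Z$ be a standard normal variable independent of $\alpha$, with distribution function $\Phi$. The functions

$$\chi(\mu,t)=\sigma^2E\,p_\mu'(tZ)^2,\qquad \kappa(\mu,t)=\sigma^2E\,Z^2p_\mu'(tZ)^2,\qquad R(\mu,t)=\sigma\sqrt{E\big(\mu\alpha+p_\mu(tZ)\big)^2}$$

are continuous on $[0,1]\times[0,\infty)$. The following property of the smoothing function makes an exact answer possible.

**Proposition 1.** (i) *If $\mu>1/3$, then $\chi,\kappa<8/9$. If $\mu\le1/3$, then $\chi$ is strictly decreasing in $t$, and $\kappa<\chi$ for $t>0$.*

(ii) *There is a continuous function $\mu\mapsto t_\mu\ge0$ such that $\chi(\mu,t)\le1$ exactly when $t\ge t_\mu$. On $[t_\mu,\infty)$, the function $t-R(\mu,t)$ increases strictly to infinity.*

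*Proof.* The first claim follows from $0\le p_\mu'\le1-\mu$. Differentiating the Gaussian density gives $\kappa-\chi=t\,\partial_t\chi$. For (i) it therefore remains to show $\partial_t\chi<0$ when $\mu\le1/3$ and $t>0$. This is clear for $\chi(0,t)=\sigma^2\Phi(1/t)$.

For $0<\mu\le1/3$, let $U$ have distribution function $(\psi_\mu')^2$. Then $\chi=\sigma^2(1-\mu)^2E\,\Phi((1-U)/t)$, so we need $E[(1-U)\Phi'((1-U)/t)]>0$. Since $\Phi'$ is a mixture of indicators of symmetric intervals, it suffices to prove

$$E\big[1-U;\ |1-U|\le T\big]>0\qquad\text{for all }T>0.\tag{5}$$

With $s=u/\sqrt{u^2+4\mu^2}$, the density of $U$ is $\varrho(u)=(1+s)(1-s^2)^{3/2}/(4\mu)$. It is strictly log-concave in $s$, hence strictly unimodal in $u$. Also $\varrho(1)\le2(4/13)^{3/2}\varrho(0)<\varrho(0)$. Thus $\varrho(1-v)\ge\varrho(1)>\varrho(1+v)$ for $0<v\le1$, which gives (5) for $T\le1$. For $T>1$, the left side of (5) is at least

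$$E[1-U;\ U\ge0]=\frac34-\int_0^\infty\big(1-\psi_\mu'^2\big)\ge\frac34-2\int_0^\infty(1-\psi_\mu')=\frac34-2\mu>0.$$

As $t\to\infty$, both $\chi$ and $\kappa$ tend to $\sigma^2(1-\mu)^2/2<1$. Together with (i), this gives the existence and continuity of $t_\mu$. Finally, Minkowski's inequality gives $R(\mu,t')-R(\mu,t)\le\int_t^{t'}\sqrt\kappa$ for $t<t'$, and $\kappa<1$ on $(t_\mu,\infty)$. ∎

If $\sigma\le1$, then $t_\mu\equiv0$. If $\sigma>1$, let $\mu_*\in(0,1/3)$ be the unique solution of

$$\sigma(1-\mu_*)\psi_{\mu_*}'(1)=1.$$

Then $t_\mu>0$ exactly for $\mu<\mu_*$, and $\chi(\mu,t_\mu)=1$ for $\mu\le\mu_*$. In this case we define the *margin* of the starting point by

$$\delta=\min_{0\le\mu\le\mu_*}\big(R(\mu,t_\mu)-t_\mu\big).\tag{6}$$

It depends on $\alpha$ only through $E\alpha$ and $E\alpha^2$. We prove that its sign decides the question.

- If $\sigma\le1$ or $\delta>0$, then w.h.p. the path has no turning point and $\|H_x^{-1}\|$ is bounded along it, independently of $n$ (Theorem 1). This covers all interior starting points.
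- If $\sigma>1$ and $\delta<0$, then w.h.p. the path contains a point where the full Jacobian $(H_x,H_\mu)$ has a positive proportion of its singular values below any prescribed positive number (Theorem 2). Such starting points exist for every $\sigma\in(1,\sqrt2)$.

**Remark 1.** The equation $t=R$ and the condition $\chi<1$ are of the type found in the mean field theory of random networks and ecosystems [4, 14]. Kac-Rice calculations for (3) appear in [13]. The idea of combining a Kac-Rice bound with a Gaussian comparison inequality is taken from [6].

Section 2 proves the two theorems. Section 3 bounds the number of Newton steps and describes the region $\delta<0$.

## 2. CONDITIONING OF THE HOMOTOPY PATH

For vectors we use the normalized inner product $\langle u,v\rangle=u^Tv/n$ and the norm $|u|=\langle u,u\rangle^{1/2}$. For matrices, $\|\cdot\|$ is the operator norm. The vector $u_S$ agrees with $u$ on the index set $S$ and vanishes elsewhere. The letters $g,h$ denote independent standard Gaussian vectors in $R^n$.

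We begin with a form of Gordon's inequality. It is obtained by writing the norm as a maximum over the unit sphere.

**Lemma 1.** (Gaussian Min-Max Theorem [9, 15]). *Let $T$ be compact, and let $u,v:T\to R^n$ and $\lambda:T\to R$ be continuous. Then*

$$\Pr\big(|u-Av|<\lambda\text{ somewhere on }T\big)\le2\Pr\big(\big|u-\sigma|v|g\big|-\sigma\langle h,v\rangle\le\lambda\text{ somewhere on }T\big).$$

The next lemma takes the place of the growth condition on $F$ assumed in [8].

**Lemma 2.** (Boundedness). *There is $C_0$ such that, w.h.p., $\|A\|\le3$ and every zero of $H$ in $R^n\times[0,1]$ has $|x|\le C_0$. On this event $\Gamma$ meets every level $\mu\in(0,1]$, and its limit points at $\mu=0$ solve (1).*

*Proof.* It is classical that $\|A\|\to2\sigma<3$. We claim that for some $c>0$, w.h.p.,

$$|y-sAy_+|\ge c|y|\qquad\text{for all }y\in R^n,\ s\in[0,1].\tag{7}$$

Let $|y|=1$, $t=\sigma s|y_+|$ and $d=|y-tg|$. By Lemma 1 it suffices to bound $d-\sigma s\langle h,y_+\rangle$ away from zero. We have

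$$t\le\sigma t/\sqrt2+\sigma d+o(1),\qquad 1\le t+d+o(1).$$

Hence w.h.p. $c_1\le d\le3$ for all $y$ and $s$, with a constant $c_1>0$.

For $\theta>0$ and real $u,v$, put

$$V_\theta(u,v)=\sup_{z\in R}\Big\{v(z_+-u_+)-\frac{(z-u)^2}{2\theta}\Big\}.$$

For $u,v\ge0$ and $k=\theta v$, the values of $2\theta V_\theta$ at $(u,v)$, $(u,-v)$, $(-u,v)$, $(-u,-v)$ are

$$k^2,\qquad k^2-(k-u)_+^2,\qquad (k^2-2ku)_+,\qquad 0.$$

Their sum is at most $2k^2$, so $EV_\theta(tg_1,h_1)\le\theta/4$. The uniform law of large numbers, over compact ranges of $t$ and $\theta$, gives

$$\langle h,y_+\rangle\le\frac{d^2}{2\theta}+\frac\theta4+o(1).$$

Taking $\theta=\sqrt2\,d$, we obtain $d-\sigma s\langle h,y_+\rangle\ge(1-\sigma/\sqrt2)c_1-o(1)$. This proves (7).

At a zero of $H$, put $y=Ax$. Then $|x-(1-\mu)y_+|\le|a|+2$, so (7) gives $c|y|\le3(|a|+2)$. This bounds $x$. Since $H(x,1)=x-a$, the statement about $\Gamma$ follows from the Leray-Schauder continuation principle and the continuity of $H$. ∎

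Fix $\mu\in[0,1]$. We call $y$ a *root* at level $\mu$ if $y=Af_\mu(y)$. Roots correspond to zeros of $H$ through $y=Ax$ and $x=f_\mu(y)$. To every $y\in R^n$ we attach

$$x=f_\mu(y),\qquad D=\mathrm{diag}(p_\mu'(y)),\qquad t(y)=\sigma|x|,\qquad \chi_n=\frac{\sigma^2}{n}\mathrm{tr}\,D^2,$$

and we set

$$\Omega_\mu=\{y:\ 1/n\le|x|\le C_0,\ \ |y|\le3|x|,\ \ \chi_n\le1\}.$$

Let $W(z)$ be the quadratic Wasserstein distance between the empirical law of the pairs $(a_i,z_i)$ and the law of $(\alpha,Z)$. Then $\zeta_n=EW(g)+n^{-1/4}$ tends to zero, and Gaussian concentration gives $\Pr(W(g)>\zeta_n)\le\exp(-\sqrt n/2)$. We call $y\in\Omega_\mu$ *typical* if $W(y/t(y))\le2\zeta_n$.

Along any sequence of typical points with $n\to\infty$ and $t(y)\to t$, we have

$$t=R(\mu,t),\qquad \chi_n\to\chi(\mu,t)\le1,\qquad |Dy|^2/|x|^2\to\kappa(\mu,t).\tag{8}$$

Indeed, the functions being averaged have at most quadratic growth and are almost surely continuous under the limit law. This includes the case $\mu=0$.

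Let $P$ be the orthogonal projection onto $x^\perp$. The law of $A$ conditioned on $Ax=y$ is the law of the matrix $A_y$ defined by

$$A_yv=\frac{\langle x,v\rangle}{|x|^2}\,y+APv.$$

A quantity is *negligible* if it is $O(n^{-k})$ for every $k$.

**Lemma 3.** (First moment bound). *W.h.p. every root in $\Omega_\mu$ is typical. Moreover, let $\mathcal E$ be a Borel set such that $\Pr((y,A_y)\in\mathcal E)$ is negligible, uniformly over typical $y$. Then w.h.p. no root $y\in\Omega_\mu$ has $(y,A)\in\mathcal E$.*

*Proof.* Let $G_t$ be the density of $N(0,t^2I)$. For every Borel set $\mathcal E$ we have the Kac-Rice identity

$$E\,\#\{\text{roots }y\in\Omega_\mu:(y,A)\in\mathcal E\}=\int_{\Omega_\mu}E\big[\,|\det(I-A_yD)|\,1_{\mathcal E}(y,A_y)\big]\,G_{t(y)}(y)\,dy.\tag{9}$$

To verify it, split $\Omega_\mu$ according to the first index $j$ with $x_j\ne0$, and fix all columns of $A$ except the $j$th. The equation $y=Af_\mu(y)$ expresses that column as a locally Lipschitz function of $y$, with Jacobian $(I-AD)/x_j$. The area formula, followed by integration over the other columns, gives (9).

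Distinct principal minors of $A$ are orthogonal in $L^2$. Expanding the determinant in them, as in [3], we get

$$E\det(I-AD)^2=\sum_S(\#S)!\prod_{i\in S}\frac{\sigma^2D_{ii}^2}{n}\le\sum_{k=0}^n\chi_n^k\le n+1.$$

For fixed $x$, $D$ and $AP$, this determinant is an affine function $\ell$ of $Ax$. The vector $Ax$ is independent of $AP$ and has the law of $t(y)g$. By the Cauchy-Schwarz inequality, $\ell(y)^2\le(1+n|y|^2/t(y)^2)\,E\ell(t(y)g)^2$. Therefore

$$E\det(I-A_yD)^2\le Cn^2\qquad(y\in\Omega_\mu).\tag{10}$$

Now cover $\Omega_\mu$ by $O(n\log n)$ slices $t\exp(-1/n)<t(y)\le t$. On such a slice $G_{t(y)}(y)\le3G_t(y)$. For large $n$, a point $y$ of the slice with $W(y/t)\le\zeta_n$ is typical. Hence the integral of $G_{t(y)}(y)$ over $\Omega_\mu$ is $O(n\log n)$, and its integral over the atypical points is negligible. Both claims follow from (9), (10) and the Cauchy-Schwarz inequality. ∎

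From here through Theorem 1, suppose that $\sigma\le1$ or $\delta>0$. Then $R(\mu,t_\mu)\ge t_\mu$ for all $\mu$. By Proposition 1, the equation $t=R(\mu,t)$ has exactly one solution $\tau(\mu)\ge t_\mu$. The function $\tau$ is bounded, since $R\le C+\sigma t/\sqrt2$. It has a closed graph, so it is continuous.

The equality $\chi(\mu,\tau(\mu))=1$ would force $\tau(\mu)=t_\mu$. It would also force either $\sigma>1$ and $\mu\le\mu_*$, or $\sigma=1$ and $\mu=0$. The first case contradicts $\delta>0$, and the second contradicts $R(0,0)>0$. By Proposition 1(i) and compactness, there is thus $\gamma\in(0,1)$ with

$$\chi(\mu,\tau(\mu))\le\gamma^2,\qquad\kappa(\mu,\tau(\mu))\le\gamma^2\qquad(0\le\mu\le1).\tag{11}$$

**Lemma 4.** (Invertibility at a fixed level). *There is $K\ge1$, depending only on $\gamma$, with the following property. For fixed $\mu\in[0,1]$ and $\varepsilon\in(0,1)$, w.h.p. every root $y\in\Omega_\mu$ satisfies:*

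(a) $\|(I-AD)^{-1}\|\le K$;

(b) *every submatrix of $B=(I-AD)^{-1}A$ with at most $\varepsilon n$ rows and at most $\varepsilon n$ columns has norm at most $K\varepsilon^{1/4}$;*

(c) *$\sqrt{\chi_n}\le(1+\gamma)/2$, and at most $\varepsilon^2n/4$ indices satisfy $|1+y_i|<\varepsilon^2/8$.*

*Proof.* By (8), $t(y)\to\tau(\mu)$ uniformly over typical points. Statement (c) follows from Lemma 3 and (11), because a centred normal law has density less than $1/2$ on $[-3/2,-1/2]$.

Fix a typical $y$. Put $\hat y=y/|x|$, $q=\sigma DPh$ and $\omega=2\varepsilon^{1/4}$. By (8), (11) and Gaussian concentration, the following hold outside an event of negligible probability, uniformly in $y$:

- the norms $|D\hat y|$, $\sigma|Dg|$ and $|q|$ are at most $\gamma+o(1)$, and $|\hat y|,\ \sigma|g|\le3/2$;
- the products $\langle q,\hat y\rangle$, $\langle q,g\rangle$ and $\langle D\hat y,Dg\rangle$ are $o(1)$;
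- the restrictions of $\hat y$, $\sigma g$ and $\sigma Ph$ to any set of at most $\varepsilon n$ indices have norm at most $\omega$.

The last item uses the bound $|z_S|\le(3\varepsilon)^{1/4}+W(z)$ for $\#S\le\varepsilon n$.

Let $s$ have at most $\varepsilon n$ nonzero entries, and let $|u|+|s|=1$. Put

$$v=Du+s,\qquad b=\langle x,v\rangle/|x|,\qquad c=|Pv|,\qquad\rho=u-b\hat y-\sigma cg.$$

Then $b^2+c^2=|v|^2\le1$ and $u-A_yv=(u-b\hat y)-APv$. Lemma 1 compares $|u-A_yv|$ with $Y=|\rho|-\sigma\langle Ph,v\rangle$. Since $\sigma\langle Ph,Du\rangle=\langle q,u\rangle=\langle q,\rho\rangle+o(1)$, we have

$$Y\ge(1-\gamma)|\rho|-\omega|s|-o(1).\tag{12}$$

Suppose first that $s=0$. Then

$$|v|\le|bD\hat y+\sigma cDg|+|\rho|\le\gamma|v|+|\rho|+o(1),\qquad 1=|u|\le|\rho|+3|v|.$$

Hence $Y\ge(1-\gamma)^2/4-o(1)$. For general $s$ and $\#S\le\varepsilon n$, we have $|u_S|\le|\rho|+2\omega$, so (12) gives $Y\ge(1-\gamma)|u_S|-3\omega-o(1)$.

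Put $K_1=5/(1-\gamma)^2$. By Lemma 1 and homogeneity, outside an event of negligible probability,

$$|u-A_yDu|\ge|u|/K_1,\qquad |u-A_y(Du+s)|\ge(1-\gamma)|u_S|-4\omega(|u|+|s|)$$

for all $u$ and all such $s$ and $S$. By Lemma 3, w.h.p. these inequalities hold with $A$ in place of $A_y$ at every root in $\Omega_\mu$. The first gives (a). In the second take $u=Bs$, so that its left side vanishes and $|u|\le3K_1|s|$. This gives (b) with $K=8(3K_1+1)/(1-\gamma)$. ∎

The next lemma is deterministic. Property (b) allows a neighborhood whose size depends on neither $n$ nor $\mu$.

**Lemma 5.** (Local continuation). *There are positive constants $\varepsilon,r,\theta,L$ with the following property. Let $\|A\|\le3$, and let $y^0\in\Omega_\mu$ be a root satisfying (a)–(c). Then there is a norm with $|u|\le\|u\|_*\le L|u|$ such that, for all $\nu\in[0,1]$ with $|\nu-\mu|\le\theta$:*

(i) *The ball $\mathcal B=\{y:\|y-y^0\|_*\le r\}$ contains exactly one root $y(\nu)$ at level $\nu$. This root satisfies $\|y(\nu)-y^0\|_*\le r/2$ and $\chi_n<1$, and it is $L$-Lipschitz in $\nu$.*

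(ii) *If $Ax\in\mathcal B$, then $\|H_x(x,\nu)^{-1}\|\le L$. For $x^+=x-H_x(x,\nu)^{-1}H(x,\nu)$, the errors $z=Ax-y(\nu)$ and $z^+=Ax^+-y(\nu)$ satisfy*

$$\|z^+\|_*\le\tfrac27\|z\|_*,\qquad|x^+-f_\nu(y(\nu))|\le|z|+|z^+|.$$

*Proof.* Let $D$ and $B$ belong to $y^0$, so that $\|B\|\le3K$. Let $\mathcal D$ be the convex set of diagonal matrices $\Delta$ with $\|\Delta\|\le1$ and $\mathrm{tr}\,\Delta^2\le\varepsilon^2n$. Each of them has at most $\varepsilon n$ entries of modulus greater than $\sqrt\varepsilon$. Separating these entries and using (b), we find

$$\|\Delta'B\Delta\|\le K\varepsilon^{1/4}+6K\sqrt\varepsilon\le7K\varepsilon^{1/4}\qquad(\Delta,\Delta'\in\mathcal D).$$

Choose $\varepsilon<(1-\gamma)/4$ with $168K^2\varepsilon^{1/4}\le1/8$, and define

$$\|u\|_*=|u|+24K\max_{\Delta\in\mathcal D}|\Delta u|.$$

Then

$$\|B\Delta u\|_*\le3K|\Delta u|+168K^2\varepsilon^{1/4}|u|\le\tfrac18\|u\|_*\qquad(\Delta\in\mathcal D).\tag{13}$$

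Let $y\in\mathcal B$ and $|\nu-\mu|\le r$. By (c), all but $(\varepsilon^2/4+r)n$ indices satisfy both $|1+y_i^0|\ge\varepsilon^2/8$ and $|y_i-y_i^0|\le\sqrt r$. The function $(\nu,w)\mapsto p_\nu'(w)$ is uniformly continuous on $|1+w|\ge\varepsilon^2/16$. So for small $r$, depending only on $\varepsilon$, we have $|p_\nu'(y_i)-p_\mu'(y_i^0)|\le\varepsilon/2$ at those indices, and

$$\mathrm{diag}(p_\nu'(y))-D\in\mathcal D.\tag{14}$$

By convexity of $\mathcal D$, for $y,y'\in\mathcal B$ there is $\bar\Delta\in\mathcal D$ with $f_\nu(y)-f_\nu(y')=(D+\bar\Delta)(y-y')$.

The roots at level $\nu$ are the fixed points of $y\mapsto B(f_\nu(y)-Dy)$. By (13), this map is a $1/8$-contraction on $\mathcal B$. It is uniformly Lipschitz in $\nu$ and fixes $y^0$ when $\nu=\mu$. For small $\theta\le r$ it therefore maps $\mathcal B$ into the concentric ball of radius $r/2$. Also, (14) gives $\sqrt{\chi_n}\le(1+\gamma)/2+\sigma\varepsilon<1$. This proves (i).

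For (ii), write $H_x=I-D'A$, where $D'=D+\Delta$ and $\Delta\in\mathcal D$. The bound on the inverse follows from (a), (13) and the identities

$$I-AD'=(I-AD)(I-B\Delta),\qquad H_x^{-1}=I+D'(I-AD')^{-1}A.$$

The Newton step is $x^+=f_\nu(Ax)+D'A(x^+-x)$, so

$$x^+-f_\nu(y(\nu))=D'z^++(\bar\Delta-\Delta)z.$$

Both diagonal matrices on the right have norm at most one, which gives the second estimate. Multiplying by $A$ gives $z^+=B\Delta z^++B(\bar\Delta-\Delta)z$, and (13) yields the first. ∎

**Theorem 1.** (Good starting points). *Suppose Assumption 1 holds, and either $\sigma\le1$, or $\sigma>1$ and $\delta>0$. Then there is a constant $C$ such that, w.h.p., $\Gamma$ is the graph of a smooth function $x(\mu)$ on $(0,1]$ with*

$$\|H_x(x(\mu),\mu)^{-1}\|\le C,\qquad|x(\mu)-x(\nu)|\le C|\mu-\nu|.$$

*In particular, $\Gamma$ has no turning point, has Euclidean length $O(\sqrt n)$, and converges to a solution $x^*$ of (1).*

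*Proof.* The equality $R(\mu,0)=0$ requires $\mu>0$ and $\alpha\equiv-p_\mu(0)/\mu$. Since $p_\mu(0)/\mu$ is strictly decreasing, this happens for at most one $\mu$. With the constants of Lemma 5, choose levels

$$1=\mu_0>\mu_1>\dots>\mu_l=0$$

with gaps less than $\theta$, with $\mu_1>2/3$, and with $R(\mu_j,0)>0$ for $j\ge1$. Their number does not depend on $n$. W.h.p. the conclusions of Lemma 2 hold, and so do those of Lemma 4 at $\mu_1,\dots,\mu_l$.

A root at level $\mu_j$, $j\ge1$, satisfies $4|x|\ge|x|+|y|\ge|f_{\mu_j}(0)|$, and the right side tends to $R(\mu_j,0)/\sigma>0$. Thus, for large $n$, every such root with $\chi_n\le1$ lies in $\Omega_{\mu_j}$.

For $\mu>2/3$ the map $x\mapsto f_\mu(Ax)$ is a contraction. So there is a root at level $\mu_1$, and it has $\chi_n<1$. Lemma 5 continues it up to $\mu=1$, where $x=a$, and down to $\mu_2$, where again $\chi_n<1$. Repeating this step, we reach $\mu=0$.

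By the local uniqueness in Lemma 5(i), consecutive branches agree on their overlap. They form a graph that is open and closed in the zero set, and this graph is therefore $\Gamma$. The bounds come from Lemma 5, and smoothness comes from the implicit function theorem. ∎

For the converse we show that no path can cross the surface $\chi_n=1$ with a well conditioned Jacobian.

**Lemma 6.** (Small singular values). *For every $N>0$ there is $c>0$ such that, w.h.p., the following holds for all diagonal $D$ with $0\le D\le I$ and $\sigma^2\mathrm{tr}\,D^2=n$. The matrix $I-DA$ has at least $cn$ singular values less than $1/N$.*

*Proof.* For a fixed real polynomial $Q(z)=\sum c_jz^j$, put $M_Q=n^{-1/2}\|Q(DA)\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. In Wick's formula for $n^{-1}E\,\mathrm{tr}[(DA)^j(A^TD)^k]$, a term of order one occurs only for $j=k$. It comes from the nested pairing and equals $(\sigma^2\mathrm{tr}\,D^2/n)^j=1$. Hence $EM_Q^2=\sum c_j^2+O(1/n)$, uniformly in $D$.

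Replace $A$ by its Frobenius projection onto the convex set $\{\|A\|\le3\}$. W.h.p. this changes nothing, and it changes $EM_Q^2$ by $o(1)$. Now $M_Q$ is an $O(1/n)$-Lipschitz function of $n^2$ standard Gaussian variables. So a deviation of fixed size from its mean has probability at most $2\exp(-c'n^2)$.

It is also $O(1)$-Lipschitz in $D$ for the operator norm, and the admissible $D$ have a net of any fixed mesh with $\exp(O(n))$ elements. Therefore $M_Q^2\to\sum c_j^2$ in probability, uniformly over $D$.

Take $Q=1+z+\dots+z^{k-1}$, so that $(1-z)Q=1-z^k$ and $\|Q(DA)\|\le3^k$. Suppose $I-DA$ has exactly $m$ singular values less than $1/N$. Decomposing the columns of $Q(DA)$ along the right singular vectors of $I-DA$ gives

$$\|Q(DA)\|_F^2\le N^2\|I-(DA)^k\|_F^2+9^km.$$

Thus $k\le2N^2+9^km/n+o(1)$. Choosing $k\ge2N^2+2$ gives $m\ge9^{-k}n$. ∎

**Theorem 2.** (Bad starting points). *Suppose Assumption 1 holds, $\sigma>1$ and $\delta<0$. For every $N>0$ there is $c>0$ such that, w.h.p., $\Gamma$ contains a point where the $n\times(n+1)$ Jacobian $(H_x,H_\mu)$ has at least $cn$ singular values less than $1/N$.*

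*Proof.* Choose $\mu\in(0,\mu_*)$ with $R(\mu,t_\mu)<t_\mu$. By Proposition 1(ii), no $t$ satisfies both $t=R(\mu,t)$ and $\chi(\mu,t)\le1$. By (8), $\Omega_\mu$ has no typical points when $n$ is large. By Lemma 3, w.h.p. it contains no root.

A root with $|x|<1/n$ has $|y|<3/n$, and hence $\chi_n=\chi(\mu,0)+o(1)>1$. Together with Lemma 2, this shows that w.h.p. every zero at level $\mu$ has $\chi_n>1$.

By Lemma 2, the connected set $\Gamma$ meets this level. The function $\chi_n$ is continuous on $\Gamma$ and vanishes at $(a,1)$, so it equals one somewhere on $\Gamma$. At that point Lemma 6 applies to $H_x=I-DA$. Appending the column $H_\mu$ removes at most one small singular value. ∎

**Remark 2.** The corrector in [8] uses the Moore-Penrose inverse of $(H_x,H_\mu)$. In the case of Theorem 2, either this matrix loses rank on $\Gamma$ or its inverse has norm greater than $N$ somewhere on $\Gamma$. So parametrizing by arc length does not remove the difficulty. We do not claim a lower bound on the length of the path or on the number of iterations. The case $\delta=0$ is left open.

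## 3. PATH FOLLOWING AND EXAMPLES

From a good starting point, one Newton step for each of a fixed number of parameter values is enough to follow the path.

**Algorithm 3.1.** (Newton continuation).

*Step 0.* Choose an integer $m\ge1$. Set $x^0=a$ and $k=1$.

*Step 1.* Put $\nu_k=\max\{1-k/m,0\}$ and, with $H_x$ as in (4),

$$x^k=x^{k-1}-H_x(x^{k-1},\nu_k)^{-1}H(x^{k-1},\nu_k).$$

*Step 2.* Increase $k$ by one and return to Step 1.

**Theorem 3.** (Number of Newton steps). *Under the hypotheses of Theorem 1, there are $m$ and $C$, independent of $n$, such that w.h.p. Algorithm 3.1 is well defined and*

$$|x^{m+k}-x^*|\le C(2/7)^k\qquad\text{for all }k\ge0.$$

*Proof.* Use the levels $\mu_j$ from the proof of Theorem 1, and let $\|\cdot\|_j$ be the norm of Lemma 5 at $\mu_j$. Put $\nu_0=1$, $x(0)=x^*$ and $z_k=Ax^k-Ax(\nu_k)$, so that $z_0=0$. If $\nu_k\in[\mu_j,\mu_{j-1}]$, then Lemma 5 and the Lipschitz bound on the path give

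$$\|z_k\|_j\le\tfrac27\big(\|z_{k-1}\|_j+C_1/m\big),$$

provided the bracket is at most $r/2$. The norm changes fewer than $l$ times, each time by a factor of at most $L$. By induction, all the brackets are at most $2L^lC_1/m$, as long as this number is at most $r/2$. Fix $m$ so large that it is.

For $k>m$ the parameter no longer moves, so $\|z_k\|_l\le\frac27\|z_{k-1}\|_l$. The last estimate of Lemma 5 converts this into the stated bound. ∎

We now describe the bad starting points. Let $1<\sigma<\sqrt2$, and for $0<\mu<\mu_*$ put

$$c_\mu=\frac{E\,p_\mu(t_\mu Z)}{\mu},\qquad r_\mu^2=\frac{t_\mu^2/\sigma^2-\mathrm{Var}\,p_\mu(t_\mu Z)}{\mu^2}.$$

Since $\chi(\mu,t_\mu)=1$ and $p_\mu$ is not affine, the Gaussian Poincaré inequality gives $r_\mu^2>0$. By (6), $\delta<0$ exactly when $E(\alpha+c_\mu)^2<r_\mu^2$ for some $\mu$. In the limit, the bad region is therefore the union of balls

$$\bigcup_{0<\mu<\mu_*}\{a:\ |a+c_\mu e|<r_\mu\}.\tag{15}$$

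**Example 3.1.** (Interior starting points). *If $E\alpha\ge0$, and in particular if $a\ge0$, then $\delta>0$.*

Let $\mu\le\mu_*$, $p=p_\mu$ and $Y=t_\mu Z$. With $u=1+y$,

$$p(y)-yp'(y)=(1-\mu)\Big(\frac{2\mu^2}{\sqrt{u^2+4\mu^2}}+\psi_\mu'(u)\Big),$$

which is positive wherever $p(y)>0$. Gaussian integration by parts and the convexity of $p$ give

$$E\,p(Y)^2>E[Yp(Y)p'(Y)]\ge t_\mu^2\,E\,p'(Y)^2=t_\mu^2/\sigma^2.$$

Since $E\alpha\ge0$, it follows that $R(\mu,t_\mu)^2\ge\sigma^2E\,p(Y)^2>t_\mu^2$.

**Example 3.2.** (The negative diagonal). *If $a=-\beta e$ with $\beta>\beta_*:=p_{\mu_*}(0)/\mu_*$, then $\delta<0$.*

The function $c_\mu$ is continuous. It tends to infinity as $\mu\to0$ and to $\beta_*$ as $\mu\to\mu_*$. Hence $a$ is the centre of one of the balls in (15). Thus $\sigma=1$ is the exact threshold up to which all starting points are good.

**Example 3.3.** (Distant starting points). Let $\alpha=\beta\alpha_0$, where $\beta>0$, $E\alpha_0^2=1$ and $E\alpha_0=-\cos\vartheta$ with $\vartheta\in[0,\pi]$. So $\vartheta$ is the limiting angle between $a$ and $-e$. Define $\vartheta_\sigma\in(0,\pi/2)$ by

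$$\cos^2\vartheta_\sigma=\frac{z}{z\Phi(z)+\Phi'(z)},\qquad z=\Phi^{-1}(\sigma^{-2}).\tag{16}$$

*For fixed $\alpha_0$ and all sufficiently large $\beta$, we have $\delta<0$ if $\vartheta<\vartheta_\sigma$, and $\delta>0$ if $\vartheta>\vartheta_\sigma$.*

To see this, put $m_\mu=E\,p_\mu(t_\mu Z)$ and $k_\mu=E\,p_\mu(t_\mu Z)^2-t_\mu^2/\sigma^2$. Both are continuous on $[0,\mu_*]$, and $k_\mu>0$ by Example 3.1. With $\xi=\mu\beta$,

$$\sigma^{-2}\big(R(\mu,t_\mu)^2-t_\mu^2\big)=\xi^2-2\xi m_\mu\cos\vartheta+k_\mu.\tag{17}$$

We have $t_0=1/z$. Put $w=E(z+Z)_+=z\Phi(z)+\Phi'(z)$. The identity $E(z+Z)_+^2=\Phi(z)+zw$ gives $m_0=k_0=w/z$, so $\cos\vartheta_\sigma=\sqrt{k_0}/m_0$.

If $\vartheta<\vartheta_\sigma$, take $\mu=m_0\cos\vartheta/\beta$. As $\beta\to\infty$, (17) tends to $k_0-m_0^2\cos^2\vartheta<0$.

If $\vartheta>\vartheta_\sigma$, then $m_\mu\cos\vartheta<\sqrt{k_\mu}$ on some interval $[0,\mu']$, and there (17) is positive for every $\xi\ge0$. On $[\mu',\mu_*]$ it is positive as soon as $\mu'\beta>2\max m_\mu$.

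The cone in Example 3.3 opens from a ray at $\sigma=1$ to a half-space at $\sigma=\sqrt2$. Table 1 lists rounded values of the constants, obtained from the formulas above.

Table 1: The constants of Examples 3.2 and 3.3

| $\sigma$ | $\mu_*$ | $\beta_*$ | $\vartheta_\sigma$ |
|---|---|---|---|
| 1.1 | 0.085 | 10.9 | 17° |
| 1.2 | 0.149 | 5.8 | 32° |
| 1.3 | 0.202 | 4.1 | 48° |
| 1.4 | 0.247 | 3.2 | 76° |
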